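# Finding the worst case reward for GPI is hard, and training on it can be exponentially slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Zahavy et al. (2021) build a set of policies by repeatedly training on the linear reward under which the best member of the set does worst. They leave open how to compute the corresponding reward for generalized policy improvement (GPI), a stronger way to compose the set. We give tight limits on what can be gained by using GPI instead. Our setting is finite MDPs with $d$ one-hot features, rewards in the Euclidean unit ball, and any fixed rational discount $\gamma\in(0,1)$. First, the worst case value of GPI always lies in an interval of length $\gamma$ that does not depend on the set, and it is NP-hard to tell which end it is near. Second, $d$ deterministic policies always attain the optimal worst case value, and it is $\Sigma_2^p$-hard to tell whether GPI needs one or at least $d-1$. Third, we construct MDPs with $O(d^2)$ states on which, with high probability over the random initialization, the original algorithm returns an optimal set of two policies. Adding policies that are optimal for the exact worst case reward of GPI instead takes $2^{\Omega(d)}$ iterations to come within a factor of two of the optimum.

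## 1 Introduction

A reinforcement learning (RL) agent that expects many tasks can prepare by learning a few policies and composing them once a task is revealed. The simplest composition is the *set-max policy* (SMP), which runs the member of the set with the highest value. *Generalized policy improvement* (GPI; Barreto et al., 2017) compares the action values of all members in every state, and never does worse.

Zahavy et al. (2021) propose to select the set by its performance under the worst case reward. Their algorithm, which we call *SMP iteration*, computes the worst case reward for the SMP, adds a policy that is optimal for it, and repeats. Their guarantee for GPI is inherited from the SMP, and they note that they do not know how to compute the worst case reward for GPI. We ask how much better one could do by working with GPI directly.

The question has three parts: $(i)$ whether one can certify a better value for a given set, $(ii)$ whether one can find a smaller or better set, and $(iii)$ whether the worst case reward for GPI is a better reward to train on. We assume (A1) a finite, known MDP with a fixed discount $\gamma$, and (A2) rewards that are linear in $d$ one-hot features, with weights in the unit ball. One-hot features are also used in the grid world of Zahavy et al. We write $v^*$ for the best worst case value that any agent can have.

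For $(i)$, the worst case value of GPI lies in $[v^*-\gamma,v^*]$ for every set. Unless P = NP, no efficient method always returns an interval that is shorter by a constant, even when the set has one member (Theorem 1).

For $(ii)$, one can efficiently find $n$ deterministic policies that bring GPI within $\gamma/\sqrt n$ of $v^*$, and $d$ that attain $v^*$. Unless the polynomial hierarchy collapses, the constant $\gamma$ is optimal for $1\ll n\ll d$, and $d$ cannot be replaced by $d-2$. This holds even when a single deterministic policy would suffice and an oracle supplies the worst case rewards for GPI (Theorem 2 and Corollary 1).

For $(iii)$, SMP iteration reaches accuracy $\varepsilon$ with $\lceil\varepsilon^{-2}\rceil$ policies. For small $\varepsilon\ge d^{-1/2}$, training to optimality on the failures of GPI takes $\exp(\Theta(\varepsilon^{-2}\log(2d\varepsilon^2)))$ iterations in the worst case (Lemma 4 and Theorem 3). Up to the constant in the exponent, this is the cost of training on a grid over all rewards. This result uses no complexity assumption.

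**Related Work.** Alegre et al. (2022; 2023; 2025) construct sets whose composition is optimal for every linear reward. Their 2023 algorithm uses GPI to rank the corner weights of the SMP, a rule that Theorem 3 does not cover. We know of no earlier complexity result on the worst case reward for GPI.

The closest hardness results concern regret. Xu and Mannor (2009) show that minimax regret under reward uncertainty is NP-hard. Engelen et al. (2026) classify the certification and synthesis of policy portfolios under transition uncertainty. Yang (2026) proves coNP- and $\Sigma_2^p$-completeness for menus of first actions under linear rewards. Portfolios and menus are scored by their best member. Under our criterion that score is computable in polynomial time, so the difficulty of evaluation comes from GPI itself. Karimi and Tan (2025) encode Boolean assignments in the parameters of a greedy policy, as we do, to show that finding a good such policy is NP-hard. Large inapproximability factors at the second level of the hierarchy go back to Umans (1999).

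SMP iteration is a fully corrective Frank–Wolfe method for a minimum-norm point. Wolfe's closely related algorithm can take exponential time to terminate (De Loera et al., 2018; Disser and Mosis, 2026). Those bounds concern exact solutions. Theorem 3 holds at accuracies that SMP iteration always reaches in at most $d$ steps.

## 2 Preliminaries

We consider a finite MDP with initial distribution $D$ and discount $\gamma\in(0,1)$. Action sets may depend on the state; repeating actions makes them equal. Features are indexed by $F=\{0,\dots,d-1\}$, and each $\phi(s,a,s')$ is a standard basis vector $e_j$. A vector $w$ defines the reward $w\cdot\phi$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $u=(1/d,\dots,1/d)$.

Policies are stationary. The *successor features* (SFs) of $\pi$ are
$$\psi^\pi=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t,s_{t+1})\ \Big|\ D,\pi\Big].$$
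They form a probability vector, and the value of $\pi$ is $v^\pi_w=\psi^\pi\cdot w$. The functions $V^\pi_w(s)$ and $Q^\pi_w(s,a)$ carry the same factor $1-\gamma$. A policy is *optimal* for $w$ if it maximizes $V^\pi_w(s)$ in every state.

The SFs of all policies, including randomized ones, form a polytope. Let $\psi^*$ be its point of least norm. The minimax theorem gives
$$v^*:=\min_{w\in\mathcal B}\max_\pi v^\pi_w=-\|\psi^*\|\le-1/\sqrt d .$$
In computational statements, the MDP is given by tables of rational numbers written in binary.

## 3 Evaluating and choosing a set of policies for GPI

Throughout, $\Pi$ is a finite nonempty set of policies.

**Definition 1 (SMP and SIP; Zahavy et al., 2021).** The SMP has value $v^{\rm SMP}_{\Pi,w}=\max_{\pi\in\Pi}v^\pi_w$ and worst case value $\bar v^{\rm SMP}_\Pi=\min_{w\in\mathcal B}v^{\rm SMP}_{\Pi,w}$. A *set improving policy* (SIP) is a composition whose value is at least $v^{\rm SMP}_{\Pi,w}$ for every $w$.

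SMP iteration starts from a policy that is optimal for a standard Gaussian reward. It then adds an optimal policy for the current minimizer of $v^{\rm SMP}_{\Pi,w}$, as long as that policy beats the SMP on this reward.

**Definition 2 (Worst case reward for GPI).** A *GPI policy* for $(\Pi,w)$ is a deterministic policy $\mu$ with $\mu(s)\in\arg\max_a\max_{\pi\in\Pi}Q^\pi_w(s,a)$ for all $s$. Let $v^{\rm GPI}_{\Pi,w}$ be the least value of such a policy, and let $\bar v^{\rm GPI}_\Pi=\inf_{w\in\mathcal B}v^{\rm GPI}_{\Pi,w}$. A minimizer is a *worst case reward for GPI*.

Ties are resolved pessimistically so that a minimizer exists. The proofs of our three theorems apply to any way of breaking ties.

The GPI theorem (Barreto et al., 2017) implies that every GPI policy satisfies
$$V^\mu_w(s)\ge\max_a\max_{\pi\in\Pi}Q^\pi_w(s,a)\quad\text{for all }s.\tag{1}$$
Hence $\bar v^{\rm SMP}_\Pi\le\bar v^{\rm GPI}_\Pi\le v^*$. We start with two facts about the middle quantity. All proofs are in Appendix A.

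**Lemma 1 (Centering).** Let $Z=\{z:u\cdot z=0\}$ and $\rho(\Pi)=\sup_{z\in Z\cap\mathcal B}(-v^{\rm GPI}_{\Pi,z})$. Then $\bar v^{\rm GPI}_\Pi=-\sqrt{1/d+\rho(\Pi)^2}$.

**Lemma 2 (An NP oracle suffices).** A worst case reward for GPI exists. A positive multiple of one, and the number $(\bar v^{\rm GPI}_\Pi)^2$, can be computed in polynomial time with an NP oracle.

The next lemma records what is possible without such an oracle.

**Lemma 3 (Baseline guarantees).**

(a) Every $\Pi$ satisfies $v^*-\gamma\le\bar v^{\rm GPI}_\Pi\le v^*$.

(b) Once SMP iteration holds $n$ policies, or has stopped earlier, its set satisfies $\bar v^{\rm SMP}_\Pi\ge v^*-1/\sqrt n$.

(c) For every $n\le d$, one can find in polynomial time at most $n$ deterministic policies with $(\bar v^{\rm GPI}_\Pi)^2\le(v^*)^2+\gamma^2/n$.

(d) One can find in polynomial time at most $d$ deterministic policies with $\bar v^{\rm SMP}_\Pi=v^*$.

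Parts (b) and (c) use the greedy approximation argument of Jones (1992) and Barron (1993). Part (d) uses Carathéodory's theorem, as in Buchheim and Kurtz (2017).

**Problem formulation.** None of these guarantees requires the worst case reward for GPI. We want to know whether an efficient algorithm can narrow the interval in (a), or improve on (c) and (d) in those MDPs where much better sets exist.

**Theorem 1 (Hardness of evaluation).** Fix rational $\gamma,\delta\in(0,1)$. Given an MDP with one-hot features and $v^*=-1/\sqrt d$, and a set $\Pi$ consisting of one deterministic policy, it is NP-hard to distinguish
$$\bar v^{\rm GPI}_\Pi\le v^*-\gamma+\delta\qquad\text{from}\qquad\bar v^{\rm GPI}_\Pi=v^* .$$

The estimate $v^*-\gamma/2$ ignores the set and has error at most $\gamma/2$. Unless P = NP, no efficient estimate has a smaller constant error. Zahavy et al. bracket $\bar v^{\rm GPI}_\Pi$ by evaluating both compositions on the worst case reward for the SMP. Under the same assumption, every efficiently computable bracket has width almost $\gamma$ on some inputs.

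**Theorem 2 (Hardness of choosing the set).** Fix rational $\gamma,\delta\in(0,1)$. Given an MDP with $d$ one-hot features and $v^*=-1/\sqrt d$, it is $\Sigma_2^p$-hard to distinguish the following cases.

(a) Some deterministic policy $\pi$ has $\bar v^{\rm GPI}_{\{\pi\}}=v^*$.

(b) For every $1\le n\le d-2$, every set $\Pi$ of $n$ deterministic policies has
$$(\bar v^{\rm GPI}_\Pi)^2\ \ge\ (v^*)^2+(1-\delta)\gamma^2\Big(\frac1{n+1}-\frac1d\Big).\tag{2}$$

In case (b), at least $d-1$ deterministic policies are needed to attain $v^*$. The restriction to deterministic policies is necessary, since a randomized policy with SFs $\psi^*$ attains $v^*$ alone.

**Corollary 1 (Limits of an oracle).** Unless $\Sigma_2^p=\mathrm P^{\rm NP}$, no polynomial time algorithm with an NP oracle finds, in every instance of case (a), a set of $n\le d-2$ deterministic policies that violates (2). In particular, none always finds an optimal set of that size.

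For $1\ll n\ll d$, inequality (2) puts the set at least $(\sqrt{1-\delta}-o(1))\gamma/\sqrt n$ below $v^*$. In this range Lemma 3(c) is therefore asymptotically optimal among efficient algorithms, and SMP iteration is optimal up to the factor $\gamma$.

Both theorems come from one construction. It has a hub state where the agent may collect any feature it likes. GPI does well once it is there, but it values the hub only by the features that members of $\Pi$ collect. If these are no better than a fixed bad feature, small terms in the action values decide whether GPI enters the hub. We make these terms evaluate a Boolean constraint, whose variables are supplied partly by $\Pi$ and partly by the reward.

## 4 An iterative method driven by GPI

We now ignore the cost of finding rewards and count only the RL problems that are solved.

> **Algorithm 1: GPI iteration with accuracy $\varepsilon$**
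>
> **Initialize:** sample $w\sim N(0,I)$ and let $\Pi$ contain one optimal policy for $w$.
>
> **while** some $w\in\mathcal B$ has $v^{\rm GPI}_{\Pi,w}<v^*-\varepsilon$: choose such a $w$ and add an optimal policy for it to $\Pi$.
>
> **return** $\Pi$

Choosing the worst case reward for GPI at every step gives the direct analogue of SMP iteration. Our bounds hold for every choice.

### 4.1 Theoretical analysis

The algorithm never trains on two nearby rewards, which gives an upper bound.

**Lemma 4 (Enumeration bound).** For $d^{-1/2}\le\varepsilon\le1$, Algorithm 1 returns at most $(2d\varepsilon^2)^{12/\varepsilon^2}$ policies. The same holds with any SIP in place of GPI.

For GPI, this bound is tight up to a factor in the exponent that depends only on $\gamma$.

**Theorem 3 (Exponential slowdown).** Let $\gamma\in(0,1)$ and $d^{-1/2}\le\varepsilon\le\gamma^3/512$, and put $K=2^{-26}\gamma^6/\varepsilon^2$. There is an MDP with $d$ one-hot features, $O(d^2)$ states, at most $d$ actions per state and $v^*=-1/\sqrt d$ in which the following hold with probability at least $1-3e^{-K}$ over the initial reward.

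(a) SMP iteration returns two policies, and $\bar v^{\rm SMP}_\Pi=\bar v^{\rm GPI}_\Pi=v^*$.

(b) Every run of Algorithm 1 returns at least $(2d\varepsilon^2)^K$ policies.

Take $\varepsilon=d^{-1/2}$, with $\gamma$ fixed and $d$ large. Then GPI iteration needs $2^{\Omega(d)}$ policies before its worst case value reaches $2v^*$.

The MDP contains a safe action that is adequate for all rewards. GPI fails only on rewards for which a specialized behavior is even better than the safe action. Training on such a reward therefore teaches the specialized behavior, and each behavior helps on an exponentially small fraction of the failures. The SMP also fails on a reward for which the safe action is optimal, so SMP iteration learns it at once.

## 5 Conclusion

GPI performs at least as well as the SMP on every reward, but this advantage cannot in general be certified or optimized efficiently. Using GPI to select training rewards can also be exponentially worse than using the SMP. These results support building the set with the SMP and acting with GPI.

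Our constructions use stochastic transitions, features shared between states, and exact action values. Theorem 2 also uses exponentially small probabilities. We leave open what happens with deterministic dynamics or with one feature per state.

## A Proofs

### A.1 Basic facts

**Proof of Lemma 1.** Write $w=z+(u\cdot w)\mathbf 1$ with $z\in Z$. We call $z$ the *centered version* of $w$. Since the features are one-hot, passing from $z$ to $w$ adds $u\cdot w$ to every value and action value. Thus $w$ and $z$ have the same optimal policies and the same GPI policies. Positive scaling preserves these policies too.

Write $\rho=\rho(\Pi)\ge0$. As $\|w\|^2=\|z\|^2+d(u\cdot w)^2$, Cauchy–Schwarz gives
$$v^{\rm GPI}_{\Pi,w}\ge u\cdot w-\rho\|z\|\ge-\sqrt{1/d+\rho^2}\,\|w\| .$$
For the reverse inequality, take $w=(\rho z-u)/\sqrt{1/d+\rho^2}\in\mathcal B$, where $z\in Z\cap\mathcal B$ and $v^{\rm GPI}_{\Pi,z}$ approaches $-\rho$. ∎

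**Proof of Lemma 2.** Fix a deterministic policy $\mu$ and a map $\iota$ from states to $\Pi$. The inequalities
$$Q^{\iota(s)}_w(s,\mu(s))\ge Q^\pi_w(s,a)\qquad\text{for all }s,\ a,\ \pi\in\Pi$$
define a polyhedral cone of rewards. The policy $\mu$ is a GPI policy for $w$ exactly when $w$ lies in this cone for some $\iota$.

Let $y$ be the projection of $-\psi^\mu$ onto the cone. The minimum of $\psi^\mu\cdot w$ over the part of the cone in $\mathcal B$ is $-\|y\|$, attained at $y/\|y\|$ if $y\ne0$. So $(\bar v^{\rm GPI}_\Pi)^2$ is the largest $\|y\|^2$ over the finitely many pairs $(\mu,\iota)$. This maximum is positive, because $\bar v^{\rm GPI}_\Pi\le v^*<0$.

Each $y$ is rational and computable in polynomial time by convex quadratic programming (Kozlov et al., 1979). With an NP oracle, binary search finds the maximum, and a maximizing pair is then found bit by bit. ∎

**Proof of Lemma 3.** Quadratic programming over occupancy measures gives a randomized policy $\pi^*$ with SFs $\psi^*$ in polynomial time. Under $\pi^*$, let $b=(1-\gamma)\mathbb E\,\phi(s_0,a_0,s_1)$ and let $D'$ be the law of $s_1$. Write $\chi^\pi$ for the SFs of $\pi$ started from $D'$, and put $\chi^*=\chi^{\pi^*}$. Then $\psi^*=b+\gamma\chi^*$.

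Averaging (1) over $s\sim D$ and $a\sim\pi^*(s)$ gives $v^{\rm GPI}_{\Pi,w}\ge(b+\gamma\chi^\pi)\cdot w$ for each $\pi\in\Pi$. Therefore
$$\bar v^{\rm GPI}_\Pi\ge-\|b+\gamma\chi\|\qquad\text{for all }\chi\in\operatorname{conv}\{\chi^\pi:\pi\in\Pi\}.\tag{3}$$

(a) We have $0\le b\le\psi^*$ coordinatewise and $\|\chi\|\le1$, so the right side of (3) is at least $v^*-\gamma$.

(b) Let $x_t$ be the point of least norm in the convex hull of the first $t$ SFs. By the minimax theorem, the worst case value of the SMP is $-\|x_t\|$, attained only at $-x_t/\|x_t\|$. The SFs $\psi$ of the next policy thus satisfy $\psi\cdot x_t\le\psi^*\cdot x_t\le\|\psi^*\|\|x_t\|$.

If the algorithm stops, then $\psi\cdot x_t\ge\|x_t\|^2$, so $\|x_t\|=\|\psi^*\|$. Otherwise $a_t=t\|x_t\|$ satisfies
$$a_{t+1}^2\le\|tx_t+\psi\|^2\le(a_t+\|\psi^*\|)^2+1 .$$
Since $a_1\le1$, induction gives $a_t\le t\|\psi^*\|+\sqrt t$.

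(c) Start from $S_0=n\psi^*$. Since $\|\chi^\pi\|\le1$, every policy satisfies
$$\|S_t+\gamma(\chi^\pi-\chi^*)\|^2-\|S_t\|^2\le2\gamma S_t\cdot(\chi^\pi-\chi^*)+\gamma^2\big(1-2\chi^\pi\cdot\chi^*+\|\chi^*\|^2\big).$$
The right side is affine in $\chi^\pi$ and is at most $\gamma^2$ at $\pi^*$. Solving one MDP therefore gives a deterministic $\pi$ for which it is at most $\gamma^2$. Add this policy and set $S_{t+1}=S_t+\gamma(\chi^\pi-\chi^*)$.

After $n$ steps, $\|S_n/n\|^2\le\|\psi^*\|^2+\gamma^2/n$. Also $S_n/n=b+\gamma\chi$, where $\chi$ is the average of the chosen $\chi^\pi$. Now apply (3).

(d) The occupancy measure of $\pi^*$ can be written as a convex combination of vertices of the occupancy polytope in polynomial time (Grötschel et al., 1988). These vertices belong to deterministic policies. Their SFs lie in an affine space of dimension $d-1$, so Carathéodory's elimination leaves at most $d$ whose convex hull contains $\psi^*$. ∎

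### A.2 The reduction

We use the following consequence of the PCP theorem (Arora et al., 1998) and its second-level analogue (Haviv et al., 2007, building on work of Ko and Lin).

**Fact.** For every $\tau>0$ there is a $q$ with the following property. Given a list of constraints, each on at most $q$ of the variables $x\in\{\pm1\}^p$ and $y\in\{\pm1\}^N$, it is $\Sigma_2^p$-hard to distinguish:

- (U) for some $x$, every $y$ satisfies at most a fraction $\tau$ of the constraints;
- (S) for every $x$, some $y$ satisfies all the constraints.

When $p=0$, distinguishing (S) from (U) is NP-hard.

The cited theorems state this for clauses on three variables and some constant $\tau_0<1$. Taking the conjunctions of all $r$-tuples of clauses replaces $\tau_0$ by $\tau_0^r$, with $q=3r$.

**Notation.** For $z\in Z$, write $g=-z_0$ and $z_{\max}=\max_jz_j\ge0$. We identify a linear form $f$ with its coefficient vector and put $\tilde f=f-(u\cdot f)\mathbf 1$. The entries of $\tilde f$ sum to zero, $\|\tilde f\|_\infty\le\|f\|_1$, and $\tilde f\cdot z=f(z)$ on $Z$. Both of our MDPs have, for each $j\in F$, an absorbing *sink* $j$ with feature $e_j$. Its value is $z_j$.

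**Parameters.** Fix a rational $\tau\le1/8$ and an instance of the Fact. Let $d=4N+1$, and split $F\setminus\{0\}$ into blocks $B_1,\dots,B_N$ of size four. A reward will encode $y_l$ as
$$Y_l(z)=\prod_{i<j\text{ in }B_l}\operatorname{sign}(z_i-z_j).$$
Set
$$\kappa=\frac{\tau}{2d},\qquad\theta=\frac{\tau}{6d},\qquad\eta=\frac{\kappa}{2d(12q+1)},\qquad\lambda=2^{-p-3}\kappa .$$

**States.** Besides the sinks, there are three kinds of states.

- The *hub* $G$ has one action for each $j\in F$, which moves to sink $j$.
- For $1\le i\le p$, the state $X_i$ has actions $\pm1$. Action $b$ moves to a sink drawn from the probability vector $u-b(e_0-u)/d$.
- There is a *test state* $(C,k)$ for each constraint $C$ in the list and each $k\in F$. The initial distribution is uniform on these states.

A transition out of $G$ or $X_i$ has the feature of the sink that it enters. A transition out of $(C,k)$ has feature $e_k$. For $z\in Z$, action $j$ at $G$ has value $z_j$, and action $b$ at $X_i$ has value $bg/d$.

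**Actions at a test state.** An action $a$ at $(C,k)$ consists of the following independent choices.

1. A sign $\xi_i$ for each variable $x_i$ of $C$. For the other $i$ we put $\xi_i=0$.
2. A number $\sigma_{ij}\in\{-1,0,1\}$ for each pair $i<j$ in the block of each variable $y_l$ of $C$. Its score is $\sigma_{ij}(z_i-z_j)$ if $\sigma_{ij}\neq0$, and $\theta g$ otherwise.
3. A pointer $r\in F\cup\{\bot\}$. Its score is $z_r$ if $r\in F$, and $2\tau g$ otherwise.

Let $f_a(z)$ be the sum of the scores. It is a linear form with $\|f_a\|_1\le12q+1$. The action is a *trap* if $r\ne\bot$, no $\sigma_{ij}$ is zero, and $C$ is satisfied by $x_i=\xi_i$ and $y_l=\prod_{i<j\text{ in }B_l}\sigma_{ij}$.

With probability $1-\kappa$, a trap moves to sink $0$ and any other action moves to $G$. With probability $\lambda_i(a)=\lambda(2^i+\xi_i)$, the action moves to $X_i$. The remaining mass $R_a=\kappa-\sum_i\lambda_i(a)\ge\kappa/2$ is spread over the sinks according to $R_au+\eta\tilde f_a$. This vector is nonnegative by the choice of $\eta$.

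A test state has at most $3^{6q}(d+1)$ actions, so the construction takes polynomial time.

**The optimal value.** Take a policy that never chooses a trap. Let $\chi$ be the law of its final sink, given that it does not visit $G$. Since $\kappa\le1/d$, the vector $(u-\kappa\chi)/(1-\kappa)$ is a distribution. Randomizing at $G$ with this distribution gives SFs equal to $u$. Hence $v^*=-1/\sqrt d$.

**Values.** For a deterministic $\pi$, write $x^\pi_i=\pi(X_i)$. For $z\in Z$,
$$Q^\pi_z((C,k),a)=(1-\gamma)z_k+\gamma\Big[(1-\kappa)t+\eta f_a(z)+\frac{\lambda g}{d}\sum_i(2^i+\xi_i)x^\pi_i\Big],\tag{4}$$
where $t=z_0$ for a trap and $t=z_{\pi(G)}$ otherwise.

A GPI policy $\mu$ obtains $z_{\max}$ at $G$ and $|g|/d$ at each $X_i$. Let $\beta$ be the probability that its first action $a$ is a trap. Since $z_k$ averages to zero,
$$v^\mu_z=\gamma(1-\kappa)\big(-\beta g+(1-\beta)z_{\max}\big)+\gamma\,\mathbb E\Big[\eta f_a(z)+\frac{|g|}{d}\sum_i\lambda_i(a)\Big].\tag{5}$$

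**Lemma 5 (One policy suffices).** Suppose that $x$ witnesses (U). Every deterministic $\pi$ with $\pi(G)=0$ and $x^\pi=x$ has $\rho(\{\pi\})=0$.

**Proof.** Fix $z\in Z$ and a GPI policy $\mu$. In (4) we have $t=z_0$ for all actions, so $\mu$ optimizes each component of its action separately. Every scored component has a choice with nonnegative score. The expectation in (5) is therefore nonnegative, and it remains to show that $-\beta g+(1-\beta)z_{\max}\ge0$.

This is clear if $g\le0$ or $\beta=0$, so assume that both are positive. Then $\mu$ chooses $\xi_i=x_i$ for each variable $x_i$ of $C$. It chooses $\sigma_{ij}\ne0$ only if $\sigma_{ij}(z_i-z_j)\ge\theta g>0$, in which case $\sigma_{ij}=\operatorname{sign}(z_i-z_j)$.

Define $y_l=Y_l(z)$ when this is nonzero, and $y_l=1$ otherwise. If $\mu$ takes a trap at $(C,k)$, then $(x,y)$ satisfies $C$. Hence $\beta\le\tau$. Since some trap is taken, a pointer in $F$ scores at least as much as $\bot$, so $z_{\max}\ge2\tau g$. Thus $(1-\beta)z_{\max}\ge\tau g\ge\beta g$. ∎

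**Lemma 6 (Small sets fail).** Suppose that (S) holds. Let $\Pi$ be a set of deterministic policies, let $L=\{0\}\cup\{\pi(G):\pi\in\Pi\}$, and suppose that $\ell=|L|<d$. Then
$$\rho(\Pi)\ge(1-5\tau)\gamma\sqrt{1/\ell-1/d}.$$

**Proof.** Among the vectors $x^\pi$ with $\pi\in\Pi$, exactly one maximizes $\sum_i2^ix^\pi_i$. Call it $x$, and choose $y$ so that $(x,y)$ satisfies every constraint.

*The reward.* Choose $j^*\notin L$ and put $H=1-\ell/d\ge1/d$, $\nu=3\tau H$ and $\zeta=\tau H/(3d)$. Let
$$w=-\mathbf 1_L+\nu e_{j^*}-\zeta o,$$
where $o_0=0$ and $o$ takes the values $0,1,2,3$ in some order on each block. Let $z$ be the centered version of $w$.

The vector $-\mathbf 1_L+\nu e_{j^*}$ takes at most three values, which are at least $\nu\ge4\zeta$ apart. So any two coordinates of $z$ in a block differ by at least $\zeta$. Also, two of the four features in each block share one of those three values. Exchanging their entries of $o$ exchanges their entries of $z$, which reverses the sign of $Y_l(z)$. We can therefore choose $o$ so that $Y_l(z)=y_l$ for all $l$.

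We have $g=H+\nu/d-\zeta\,u\cdot o$ and $0\le u\cdot o\le3$, so $H\le g<3H/2$. It follows that
$$\theta g<\zeta\qquad\text{and}\qquad z_{j^*}\ge\nu+\frac{\ell-4\tau H}{d}\ge\nu>2\tau g.\tag{6}$$

*Every GPI policy takes a trap at every test state.* For $\pi\in\Pi$ we have $w_{\pi(G)}\le-1=w_0$. Replacing $t$ by $z_0$ in (4) thus gives an upper bound $U(\pi,a)$ on the action value, and this bound is exact for traps.

Consider a pair $(\pi,a)$ that maximizes $U$. The maximum of $\sum_i\xi_ix_i^\pi$ over $\xi$ is the same for all $\pi$. Hence $x^\pi=x$, and $\xi$ agrees with $x$ on the variables of $C$. By (6), each $\sigma_{ij}$ equals $\operatorname{sign}(z_i-z_j)\neq0$, and $r\ne\bot$. So $a$ is a trap. The largest action value therefore equals $\max U$, and only traps attain it.

*The loss.* We have $g+z_{\max}=\max_jw_j-w_0\le2$ and $2\kappa\le\tau H$. No state has value above $z_{\max}$, so every GPI policy satisfies
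$$v^\mu_z\le\gamma\big(-(1-\kappa)g+\kappa z_{\max}\big)\le-\gamma(1-\tau)H .$$
The centered version of $\mathbf 1_L$ has norm $\sqrt{\ell H}\ge H$. Hence
$$\|z\|\le\sqrt{\ell H}+\nu+3\zeta\sqrt d\le(1+4\tau)\sqrt{\ell H}.$$
Dividing gives $\rho(\Pi)\ge\gamma\frac{1-\tau}{1+4\tau}\sqrt{H/\ell}\ge(1-5\tau)\gamma\sqrt{1/\ell-1/d}$. ∎

**Proof of Theorem 1.** Use the Fact with $p=0$ and $\tau=\delta/10$. Add unused variables so that $d\ge4/\delta^2$. Let $\Pi=\{\pi\}$, where $\pi$ is deterministic and $\pi(G)=0$.

In case (U), Lemmas 1 and 5 give $\bar v^{\rm GPI}_\Pi=v^*$. In case (S), Lemmas 1 and 6 with $\ell=1$ give
$$(\bar v^{\rm GPI}_\Pi)^2\ge\tfrac1d+(1-\tfrac\delta2)^2\gamma^2(1-\tfrac1d)\ge(1-\tfrac\delta2)^2\gamma^2 .$$
Thus $\bar v^{\rm GPI}_\Pi\le-\gamma+\delta/2\le v^*-\gamma+\delta$. ∎

**Proof of Theorem 2.** Take $\tau=\delta/10$. By Lemmas 1 and 5, (U) implies (a). A set of $n\le d-2$ policies has $\ell\le n+1<d$, and $(1-5\tau)^2\ge1-\delta$. So by Lemmas 1 and 6, (S) implies (b). ∎

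**Proof of Corollary 1.** Run the supposed algorithm for its polynomial time bound. Accept if it outputs at most $d-2$ deterministic policies that violate (2), which Lemma 2 lets us check. This accepts in case (a) and rejects in case (b), so $\Sigma_2^p\subseteq\mathrm P^{\rm NP}$. ∎

### A.3 The number of iterations

**Proof of Lemma 4.** Let $w^1,w^2,\dots$ be the training rewards, with $w^1$ scaled into $\mathcal B$. Let $\psi^1,\psi^2,\dots$ be the SFs of the corresponding policies. For $s<t$, the SIP property and the optimality of policy $s$ give
$$v^*-\varepsilon>\psi^s\cdot w^t\ge\psi^s\cdot w^s-\|w^s-w^t\|_\infty\ge v^*-\|w^s-w^t\|_\infty .$$
So rounding the coordinates of $2w^t/\varepsilon$ toward zero produces distinct integer vectors. Their squared norms, and hence their $\ell_1$ norms, are at most $R=4/\varepsilon^2$. Since $d\varepsilon^2\ge1$, the number of such vectors is at most
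$$\binom{2d+\lfloor R\rfloor}{\lfloor R\rfloor}\le\big(e(1+d\varepsilon^2/2)\big)^R\le(2d\varepsilon^2)^{3R}.\qquad∎$$

**Proof of Theorem 3.** We keep the notation $g$, $\tilde f$ and the sinks from A.2. Set
$$h=\frac{512\varepsilon}{\gamma^3}\le1,\qquad\alpha=\frac h{32},\qquad m=\lfloor h^{-2}\rfloor,\qquad k=\Big\lfloor\frac{d-1}m\Big\rfloor .$$
Then
$$\frac{\gamma^3\alpha}{4}=4\varepsilon,\qquad 128K=\frac1{2h^2}\le m\le\frac{1}{2^{18}\varepsilon^2},\qquad k\ge\frac d{2m}\ge2^{17}d\varepsilon^2\ge2^{17}.$$
Choose disjoint blocks $B_1,\dots,B_m\subseteq F\setminus\{0\}$ of size $k$.

*The MDP.* Besides the sinks, there are *nodes* $T_1,\dots,T_m$, $G$, $G'$ and $W_1,\dots,W_m$. A node consists of $d$ states with the same actions and transition probabilities. Transitions out of its $j$th state have feature $e_j$. Moving to a node means moving to a uniformly random one of its states, and the value of a node is the average over its states. For $z\in Z$, a step at a node thus has expected reward zero.

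The process starts at a uniformly random $T_i$. The actions are as follows.

| Node | Action | Transition |
|---|---|---|
| $T_i$ | exit | $G$ with probability $1/2$, and sinks with probabilities $u/2$ |
| $T_i$ | trap $j\in B_i$ | $G'$ with probability $1/2$, and sinks with probabilities $u/2+\tilde f_j/(4d)$ |
| $G$, $G'$ | play | a uniformly random $W_i$ |
| $G$ | safe | a uniformly random sink |
| $G'$ | decoy | sink $0$ with probability $\gamma\alpha/2$, otherwise a uniformly random sink |
| $W_i$ | $j\in B_i$ | sink $0$ with probability $\alpha$, otherwise sink $j$ |

Here $f_j(z)=z_j-hg/2$ is the *score* of trap $j$, and exit has score zero. The probabilities are nonnegative because $\|\tilde f_j\|_\infty\le2$. A policy that always chooses exit and safe has SFs $u$, so $v^*=-1/\sqrt d$.

For $z\in Z$, define
$$M(z)=\frac1m\sum_i\max_{j\in B_i}z_j,\qquad P(z)=-\alpha g+(1-\alpha)M(z).$$
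The expected optimal value of the next state is $\gamma P(z)$ after play, $0$ after safe, and $-\gamma\alpha g/2$ after decoy. Call a policy *specialized* if it chooses play in all states of $G$ and $G'$. Every optimal policy for $z$ is specialized whenever
$$P(z)>\max(0,-\alpha g/2).\tag{7}$$

A specialized policy has the same value at $G$ and at $G'$. Consequently, if all members of $\Pi$ are specialized, a GPI policy chooses an action of maximal score in every state of each $T_i$.

*Step 1: the first policy is specialized with the stated probability.* Let $z$ be the centered version of $w\sim N(0,I)$. As a function of $w$, $M(z)$ is a maximum of linear forms of norm at most $m^{-1/2}$. Its mean is the expected maximum of $k\ge2$ standard Gaussians, which is at least $1/\sqrt\pi>1/2$. Gaussian concentration gives $\Pr[M(z)\le1/4]\le e^{-m/32}$.

Also, $g$ is Gaussian with mean zero and variance at most one, so $\Pr[\alpha|g|\ge1/8]\le2e^{-8/h^2}\le2e^{-8m}$. Outside these two events, $(1-\alpha)M(z)>1/8>\alpha|g|$, which implies (7). Their total probability is at most $3e^{-K}$. From now on, assume that the first policy is specialized.

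*Step 2: SMP iteration finishes with two policies.* Let $\psi$ be the SFs of the first policy. It is in sink $0$ by time three with probability at least $\alpha/2$, so $\psi_0\ge\gamma^3\alpha/2=8\varepsilon$. The next reward is a positive multiple of $-\psi$, and the centered version of $-\psi$ is $z=u-\psi$.

This vector has $g\ge7\varepsilon$ and $z_j\le1/d\le\varepsilon^2$ for all $j$. Since $h\ge\alpha\ge\varepsilon$, all trap scores are negative, and so are $P(z)$ and $-\alpha g/2$. Every optimal policy therefore chooses exit and safe, and it is strictly better than the first policy on this reward. It is added to the set. Its SFs are $u$, so now $\bar v^{\rm SMP}_\Pi=v^*$. The next reward is constant, and the algorithm stops. This proves (a).

*Step 3: training on a failure of GPI gives another specialized policy.* Suppose that all members of $\Pi$ are specialized. Suppose also that some GPI policy $\mu$ has $v^\mu_w<v^*-\varepsilon$, with $w\in\mathcal B$. Since $u\cdot w\ge v^*$, the centered version $z$ has $v^\mu_z<-\varepsilon$ and $\|z\|\le1$.

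Let $\beta$ be the probability that $\mu$ starts with a trap. By (1), its value is at least $0$ at $G$ and at least $-\gamma^2\alpha g/2$ at $G'$. The scores that it chooses are nonnegative. Hence
$$v^\mu_z\ge-\beta\gamma^3\alpha g/4=-4\varepsilon\beta g .$$
Thus $\beta g>1/4$, and in particular $0<g\le1$.

At least $\beta m$ blocks contain a $j$ with $z_j\ge hg/2$. In any block, the largest coordinate is at least the block average, which is at least $-\|z_{B_i}\|/\sqrt k$. Since $\sum_i\|z_{B_i}\|\le\sqrt m$,
$$M(z)\ge\frac{\beta hg}2-\frac1{\sqrt{mk}}>\frac h8-\frac h{256}>2\alpha .$$
So $P(z)>-\alpha+2\alpha(1-\alpha)>0$, and (7) holds.

*Step 4: GPI fails while the set is small.* Suppose that all members of $\Pi$ are specialized and $|\Pi|<(2d\varepsilon^2)^K$. For $c\in B_1\times\dots\times B_m$, let $A_\pi(c)$ be the probability that $\pi$ chooses $c_i$ after moving to a uniformly random $W_i$.

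For uniformly random $c$, the quantity $mA_\pi(c)$ is a sum of $m$ independent variables in $[0,1]$, each with mean $1/k$. The Chernoff bound gives
$$\Pr\big[A_\pi(c)\ge1/128\big]\le(128e/k)^{m/128}\le(2d\varepsilon^2)^{-K}.$$
By the union bound, some $c$ has $A_\pi(c)<1/128$ for all $\pi\in\Pi$.

Let $w=-e_0+h\sum_ie_{c_i}$, $\omega=u\cdot w$ and $z=w-\omega\mathbf 1$. Then
$$\|z\|\le\|w\|\le\sqrt2,\qquad|\omega|\le\sqrt2\,\varepsilon<h/256=\alpha/8,\qquad g=1+\omega .$$
Trap $c_i$ has score $h/2-\omega(1+h/2)\in(0,1)$, and the other traps have negative scores. So every GPI policy chooses trap $c_i$ at $T_i$.

At $G'$, the expected value under $\pi\in\Pi$ of the state reached by play is
$$\gamma\big(-\alpha g+(1-\alpha)(hA_\pi(c)-\omega)\big)<\gamma\big(-\alpha g+3\alpha/8\big)<-\gamma\alpha g/2 .$$
So every GPI policy chooses decoy. Its value is at most $-4\varepsilon g+1/(4d)<-3\varepsilon$. On the reward $z/\sqrt2\in\mathcal B$, its value is below $-2\varepsilon\le v^*-\varepsilon$.

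By Steps 1 and 3, every policy that Algorithm 1 adds is specialized. By Step 4, the algorithm cannot stop with fewer than $(2d\varepsilon^2)^K$ policies. This proves (b). ∎
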